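# The Price of Small Buckets in Boosted System Identification: A Sharp Power Law in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted identification of a linear system splits the rollouts into buckets, runs least squares in each, and returns the geometric median. Existing guarantees for estimating $T$ Markov parameters from rollouts of length $T$ need a bucket size that grows with $T$. We determine what happens when a bucket holds a fixed number $M$ of rollouts, larger than the number $m$ of inputs. The variance of the $k$-th Markov parameter from the end is $k^{-1}(T/k)^{m/(M-m)}T^{o(1)}$, and the smallest eigenvalue of the input Gram matrix is $T^{-m/(M-m)+o(1)}$. This holds for all i.i.d. centered inputs with a bounded density and a finite fourth moment. Consequently, $m+1$ rollouts per bucket already give a polynomial error bound under finite-variance noise. Bucketing also has a cost: with $K$ buckets the error exponent is $m/(2(M-m))$, whereas least squares on the same data, pooled, has exponent $m/(2(KM-m))$.

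## 1 Introduction

Median-of-means methods buy confidence by dividing the data. For a sample mean, using one of $K$ buckets multiplies the error by $\sqrt K$. In system identification, dividing the data also divides the excitation, and the effect is less clear. The **goal** of this work is *to find how small a bucket can be, and what a small bucket costs.*

We consider the linear time-invariant (LTI) system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t, \tag{1}$$
and its first $T$ Markov parameters
$$G=[G_0\ \cdots\ G_{T-1}]=[D\ \ CB\ \ CAB\ \cdots\ CA^{T-2}B].$$
Kanakeri and Mitra [1] estimate $G$ under heavy-tailed noise by a geometric median of ordinary least-squares (OLS) estimates. Their analysis uses order $(mT)^2$ rollouts per bucket. Yet $m$ rollouts already make OLS well defined, and the *expected* Gram matrix has a smallest eigenvalue independent of $T$. One may therefore ask: *how does a bucket of fixed size behave as the horizon grows?* Our contributions are as follows.

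- **A sharp power law.** Theorem 1 gives the variance of every estimated Markov parameter, up to a factor $T^{o(1)}$, for every $M>m$. The exponent $m/(M-m)$ does not depend on the input distribution.
- **The price of bucketing.** Theorem 2 gives a heavy-tailed guarantee from $O(m\log(1/\delta))$ rollouts. It also shows that the geometric median has the error exponent of a single bucket, and so loses a power of $T$ against pooled OLS.
- **An exact law.** For Gaussian inputs, the Cholesky pivots of the Gram matrix form a random walk with Wishart increments (Lemma 1). This is the source of the exponent.

**Related Work.** Zheng and Li [2] analyze this OLS estimator under Gaussian inputs, using more than $8mT$ rollouts. They point out that this exceeds the parameter count by a factor of $T$. The weighted estimator of [3] has the same requirement. The results in [4, 5] allow few rollouts, but only when these are much longer than the impulse response being estimated. Recent heavy-tailed bounds for one long trajectory of a stable system appear in [6]. Tu, Frostig and Soltanolkotabi [7] exhibit a change of rate when there are fewer trajectories than regressors. Their upper bounds in that regime assume diagonalizable covariate dynamics, whereas our regressors follow a nilpotent shift. We know of no earlier determination of the horizon dependence for fixed $M$.

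Our proof borrows several tools. We use the generalized Schur algorithm [8], with Gaussian rotation invariance as in [9]. The Möbius invariance of Gaussian power series is central to [10], and convergence of general random series to this model near the unit circle is the theme of [11]. Correcting a smooth solution through a $\bar\partial$-equation comes from the corona problem [12, 13], and weighted Cauchy formulas from [14]. The upper bound in the boosting step follows [1, 15].

**Notation.** We write $[T]=\{1,\dots,T\}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The pseudo-inverse is denoted by $\dagger$. For a power series, $\|q\|_2$ is the $\ell^2$ norm of its coefficients. On the open unit disc $\mathbb D$, with area measure $dA$, put
$$d(z)=1-|z|^2,\qquad \mathbb D_T=\{z:d(z)\ge 1/T\}.$$
Constants in $\lesssim$ may depend on $m$, $M$, the input law and fixed auxiliary parameters. In almost sure statements they may also depend on the realization. We write $X\prec Y$ if, almost surely, for every $\varepsilon>0$ we have $X\le T^\varepsilon Y$ for all large $T$, uniformly in the other variables.

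## 2 Problem Formulation

In (1), let $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$.

**Assumption 1.** The sequences $\{w_t\}$ and $\{v_t\}$ are i.i.d. and centered, with covariances $\sigma_w^2I$ and $\sigma_v^2I$. They are independent of each other and of the inputs. The initial state is $x_0=0$.

**Assumption 2.** The coordinates of the inputs are i.i.d., with mean zero, variance one, a finite fourth moment and a bounded density.

Unit variance is only a normalization. Compared with the stated input model of [1], we add i.i.d. coordinates and a bounded density. For inputs such as random signs, a bucket of fixed size can be singular with positive probability.

### 2.1 Data collection

We observe $N=KM$ independent rollouts $\{(y_t^{(i)},u_t^{(i)}):0\le t<T\}$. For almost sure statements, each input is an infinite sequence of which the first $T$ terms are used.

**Problem 1 (Buckets of fixed size).** For fixed $M>m$, find the growth in $T$ of the error of OLS from $M$ rollouts, and of the geometric median of $K$ such estimates.

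Throughout, we set
$$r=M-m,\qquad \gamma=m/r.$$

## 3 The Boosted Identification Algorithm

We study the algorithm of [1] without modification.

**Step 1: Bucketing.** Divide the rollouts into $K$ buckets of size $M$.

**Step 2: Least squares.** Compute the OLS estimate $\hat G_j$ from bucket $j$.

**Step 3: Boosting.** Return a minimizer $\hat G$ of $\theta\mapsto\sum_{j\in[K]}\|\theta-\hat G_j\|_F$.

### 3.1 Least squares estimators

Fix a bucket, and define
$$P_t=[u_t^{(1)}\ \cdots\ u_t^{(M)}]\in\mathbb R^{m\times M},\qquad P(z)=\sum_{t\ge0}P_tz^t.$$
With columns ordered by time, the outputs satisfy $Y=GU+E$. Here $U$ is block upper triangular with $(s,t)$ block $P_{t-s}$, and $E$ collects the noise. Since $P_0$ has rank $m$ almost surely, $R=UU^\top$ is invertible. The OLS error is $EU^\top R^{-1}$.

Every row of $E$ has covariance at most $\sigma_e^2I$, where
$$\sigma_e^2=\sigma_v^2+\sigma_w^2\Big(\sum_{t=0}^{T-2}\|CA^t\|\Big)^2.$$
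Hence
$$\mathbb E\big[\|\hat G_j-G\|_F^2\mid U\big]\le p\,\sigma_e^2\operatorname{tr}R^{-1}. \tag{2}$$

Let $\Sigma_k$ be the $m\times m$ diagonal block of $R^{-1}$ belonging to $G_{T-k}$. Without process noise, $\sigma_v^2\Sigma_k$ is the conditional covariance of each row of the estimate of $G_{T-k}$.

We have $x^\top R^{-1}x=\min\{|c|^2:Uc=x\}$. Read the blocks of $x$ and $c$ in reverse order as the coefficients of polynomials $f$ and $q$. This gives
$$x^\top R^{-1}x=\mathcal E_T(f):=\min\{\|q\|_2^2:\ Pq\equiv f \bmod z^T\}. \tag{3}$$
Allowing complex $q$ does not change the minimum. In particular, $\eta^\top\Sigma_k\eta=\mathcal E_T(z^{k-1}\eta)$ for $\eta\in\mathbb R^m$.

## 4 Analysis for a Fixed Number of Rollouts

**Theorem 1 (Variance profile).** *Fix $M>m$. Under Assumption 2, the following hold almost surely as $T\to\infty$.*

1. *Uniformly in $k\in[T]$, every eigenvalue of $\Sigma_k$ equals*
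$$\frac1k\Big(\frac Tk\Big)^{\frac m{M-m}}T^{o(1)}.$$
2. *We have $\operatorname{tr}R^{-1}=T^{\gamma+o(1)}$. For every fixed $i$, the $i$-th smallest eigenvalue of $R$ is $T^{-\gamma+o(1)}$.*

**Remark 1 (Where the error sits).** Since $\mathbb ER=M\operatorname{diag}(T,\dots,1)\otimes I_m$, one would predict $\Sigma_k\approx I/(Mk)$. That prediction misses the factor $(T/k)^\gamma$. The variance diverges for $k\le T^{m/M-\varepsilon}$ and vanishes for $k\ge T^{m/M+\varepsilon}$. Discarding the last $s$ estimates, for $1\le s\le T/2$, leaves total variance $(T/s)^\gamma T^{o(1)}$.

The loss is caused by sustained excitation. If the inputs were switched off after time zero, then $R=I_T\otimes P_0P_0^\top$, and the last parameter would have bounded variance.

**Theorem 2 (The price of bucketing).** *Fix $M>m$, and let Assumptions 1 and 2 hold.*

1. *For every $\varepsilon>0$ there is a $T_0$, depending only on $\varepsilon,m,M$ and the input law, with the following property. If $T\ge T_0$, $\delta\in(0,1)$ and $K=\lceil32\log(1/\delta)\rceil$, then with probability at least $1-\delta$,*
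$$\|\hat G-G\|_F\le\sqrt p\,\sigma_e\,T^{\frac m{2(M-m)}+\varepsilon}.$$
2. *Fix $K$. Suppose that $v_t$ is Gaussian with $\sigma_v>0$, and that $\sigma_e$ is bounded in $T$ (for example, $A$ is stable or $\sigma_w=0$). Let $\hat G_{\rm pool}$ be OLS on all $KM$ rollouts. Then, in probability,*
$$\frac{\log\|\hat G-G\|}{\log T}\to\frac m{2(M-m)},\qquad \frac{\log\|\hat G_{\rm pool}-G\|}{\log T}\to\frac m{2(KM-m)}.$$

**Remark 2 (Comparison with previous work).** At its smallest admissible bucket size, of order $T^2$, the measurement-noise term in the bound of [1] is of order $T^{1/2}$. Theorem 2 gives $T^{1/2+\varepsilon}$ with only $2m$ rollouts per bucket. Any positive exponent is reached with a bucket size independent of $T$. As an example of the cost, take one input and $100$ rollouts. Pooled OLS has exponent $1/198$, while fifty buckets of two have exponent $1/2$.

The lower bounds concern these estimators. They do not restrict methods that use a known low order or decay of $G$.

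**Proof of Theorem 1.** By (3), we must find the size of the smallest solution of $Pq=f$. Near the unit circle $P$ is large, so a solution must lie close to the kernel of $P$. The main point is that analytic functions in this kernel are forced to grow. The next four lemmas are proved in Appendix B.

For an $m\times M$ power series $Q$, define
$$\vartheta_L(Q)=\max\{|q(0)|^2:\ \deg q<L,\ \|q\|_2\le1,\ Qq\equiv0\bmod z^L\}.$$

**Lemma 1 (Gaussian inputs).** *Let the coefficients of $P$ have i.i.d. standard real or complex Gaussian entries. There are independent standard Gaussian $m\times r$ matrices $\xi_1,\xi_2,\dots$, independent of $P_0$, such that $S_k=P_0P_0^*+\sum_{l\le k}\xi_l\xi_l^*$ satisfies, with $R=UU^*$,*
$$\det R=\prod_{k=0}^{T-1}\det S_k,\qquad \Sigma_T=S_{T-1}^{-1}.$$
*Moreover, $\vartheta_L(P)\le L^{-\gamma+o(1)}$ almost surely.*

For real Gaussian inputs, the block belonging to $D$ is therefore exactly inverse Wishart, with mean $I/(rT-1)$ when $rT\ge2$. The remaining lemmas hold under Assumption 2.

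**Lemma 2 (Growth in the kernel).** *Uniformly over $q$ holomorphic near $\mathbb D_T$, with $Pq=0$ and $|q|\le1$ on $\mathbb D_T$, we have $|q|\prec(Td)^{-\gamma/2}$ on $\mathbb D_T$.*

**Lemma 3 (Constructing solutions).** *For $k\in[T]$ and unit $\eta\in\mathbb R^m$, we have $\mathcal E_T(z^{k-1}\eta)\prec T^\gamma k^{-\gamma-1}$.*

**Lemma 4 (Growth of all solutions).** *Let $\mathcal M_q(s)$ be the mean of $|q|$ on the circle $\{d=s\}$. Uniformly over $q$ holomorphic near $\mathbb D_T$ and $2/T\le d_0\le1/4$,*
$$\mathcal M_q(2d_0)\prec d_0^{1/2}\sup_{\mathbb D_T}|Pq|+(Td_0)^{-\gamma/2}\mathcal M_q(1/T).$$

Lemma 3 is the upper bound in part 1. For the lower bound, fix $i\ge1$ and $\theta\in(0,1/3)$. Let $k\le T^{1-3\theta}$ and $f=z^{k-1}f_0$, where $\deg f_0<i$ and $\|f_0\|_2=1$. Let $q$ be the minimizing polynomial in (3).

By Lemma 3 and Lemma 5 (Appendix A), $|Pq-f|\le T^{O(1)}$ on $\mathbb D_T$. Put $T'=\lfloor T^{1-\theta}\rfloor$. The maximum principle for $(Pq-f)/z^T$ gives
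$$|Pq-f|\le T^{O(1)}\exp(-T^\theta/2)\quad\text{on }\mathbb D_{T'}.$$
Thus $|Pq|\lesssim1$ there. On the circle $d=1/(2k)$, the mean of $|f|$ is bounded below and $\|P\|\prec k^{1/2}$. Hence $k^{-1/2}\prec\mathcal M_q(1/(2k))$.

Circle means of $|q|$ increase with the radius and are at most $\|q\|_2$. Lemma 4, with horizon $T'$ and $d_0=T^{-\theta}/k$, therefore yields
$$k^{-1/2}\prec T^{-\theta/2}k^{-1/2}+(T'd_0)^{-\gamma/2}\|q\|_2.$$
Absorbing the first term on the right, we obtain
$$T^{-2\theta\gamma}\,T^\gamma k^{-\gamma-1}\prec\mathcal E_T(f). \tag{4}$$

For $k>T^{1-3\theta}$, apply Cauchy–Schwarz to the coefficient of $z^{k-1}$ in $Pq$. With the strong law, this gives
$$\mathcal E_T(z^{k-1}\eta)\ge\Big(\sum_{t<T}\|P_t\|^2\Big)^{-1}\gtrsim T^{-1}\ge T^{-3\theta(\gamma+1)}\,T^\gamma k^{-\gamma-1}.$$
Since $\theta$ is arbitrary, part 1 follows.

Summing over $k$ gives the trace, which also bounds every eigenvalue of $R^{-1}$ from above. By (4) with $k=1$ and the Courant–Fischer theorem, at least $i$ eigenvalues of $R^{-1}$ are at least $T^{\gamma-o(1)}$. This proves part 2. ∎

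**Proof of Theorem 2.** Write $Z_j=\hat G_j-G$ and $Z=\hat G-G$.

*Part 1.* For large $T$, Theorem 1 gives $\mathbb P(\operatorname{tr}R^{-1}>T^{\gamma+\varepsilon})\le1/16$. By (2) and Markov's inequality, each bucket satisfies $\|Z_j\|_F\le4\sqrt p\,\sigma_eT^{(\gamma+\varepsilon)/2}$ with probability at least $7/8$. By Hoeffding's inequality, more than $K/4$ buckets fail with probability at most $e^{-K/32}\le\delta$. Apply Fact 1 of Appendix A, and absorb the constant into $T^{\varepsilon/2}$.

*Part 2.* By the same bounds, with probability tending to one, $\|Z_j\|_F\le T^{\gamma/2+\varepsilon/4}$ for all $j$. Fact 1 then gives the upper bound on $Z$.

Condition on everything except the measurement noise of bucket $j$. Then $Z_j$ is Gaussian with covariance $\sigma_v^2I_p\otimes R^{-1}$. By Theorem 1, two eigenvalues of this matrix are at least $T^{\gamma-o(1)}$. So for any line through the origin determined by the conditioning, some direction orthogonal to it has standard deviation at least $T^{\gamma/2-o(1)}$. Consequently,
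$$\mathbb P\big(\operatorname{dist}(Z_j,\text{line})\le T^{\gamma/2-\varepsilon/4}\big)\to0. \tag{5}$$
In particular, we may assume $\|Z_j\|_F\ge T^{\gamma/2-\varepsilon/4}$ for all $j$.

Suppose that $\|Z\|_F\le T^{\gamma/2-\varepsilon}$. Then $Z$ differs from every $Z_j$, and optimality gives $\sum_j(Z_j-Z)/\|Z_j-Z\|_F=0$. It follows that
$$\Big\|\sum_jZ_j/\|Z_j\|_F\Big\|_F\le2KT^{-3\varepsilon/4}.$$
So $Z_1$ lies within $2KT^{\gamma/2-\varepsilon/2}$ of the span of the vector $\sum_{j\ge2}Z_j/\|Z_j\|_F$. By (5), this has vanishing probability.

The spectral and Frobenius norms differ by a factor of at most $\sqrt p$, which proves the first limit. The second is the case of one bucket of size $KM$. ∎

## 5 Conclusion and Future Work

A bucket of $M>m$ rollouts amplifies the noise variance by $T^{m/(M-m)+o(1)}$, and the geometric median of a fixed number of buckets inherits this exponent. Our results hold for fixed $m$ and $M$, and we have not quantified $T_0$ or the factor $T^{o(1)}$. It remains open whether $T^\gamma\lambda_{\min}(R)$ converges, and how the exponent changes for inputs of infinite variance.

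## Appendix A: Preliminary results

**Fact 1** ([15, Lemma 2.1]). If a geometric median of $K$ points in a Hilbert space is farther than $3s/(2\sqrt2)$ from $x$, then more than $K/4$ of the points are farther than $s$ from $x$.

**Fact 2** ([16, Theorem 1.1]). If a real random vector has independent coordinates with densities at most $b$, its orthogonal projection onto an $l$-dimensional subspace has density at most $(cb)^l$, with $c$ universal. By weak limits, this extends to infinite sequences under Assumption 2.

**Fact 3** ([17, Theorem 6.7]). Let $X$ be a function of finitely many independent variables, and let $X_i$ be its infimum over the $i$-th variable. If $\sum_i(X-X_i)^2\le\nu$ almost surely, then $\mathbb P(X>\mathbb EX+s)\le e^{-s^2/(2\nu)}$.

**Fact 4** ([18, §30], [19]). Every holomorphic vector bundle on $\mathbb D$ is trivial. A real-analytic positive definite matrix function on a circle equals $Q^*Q$, with $Q$ and $Q^{-1}$ holomorphic near the closed disc. (Continuation of the spectral factor across the circle follows by reflection.)

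**Lemma 5 (Size of the input series).** *Fix $\beta\in(0,1/4]$. Form $P^\sharp$ by replacing each entry $X$ of $P_t$ with the centered version of $X\mathbf 1\{|X|>(t+1)^\beta\}$. Almost surely, for every $\varepsilon>0$,*
$$\|P\|\lesssim d^{-1/2-\varepsilon},\qquad\|P^\sharp\|\lesssim d^{-1/2+\beta-\varepsilon}\qquad\text{on }\mathbb D.$$
*Also, $\mathbb E\|P^\sharp\|^2\lesssim d^{-1+2\beta}$.*

*Proof.* The entries of $P_t^\sharp$ have variance $O((t+1)^{-2\beta})$, which gives the last claim. We treat $P$ simultaneously by putting $\beta=0$ in this variance bound.

By Borel–Cantelli, only finitely many entries have $|X|>(t+1)^{1/4}$. Moreover, $\mathbb E|X|\mathbf 1\{|X|>(t+1)^{1/4}\}\lesssim(t+1)^{-3/4}$. Deleting these values and recentering therefore changes either series by $O(d^{-1/4})$.

For an entry $f$ of the resulting series and $b\ge4$, Rosenthal's inequality gives
$$\mathbb E|f|^b\lesssim d^{-b(1/2-\beta)}+d^{-b/4}.$$
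So $\int|f|^bd^{\,b(1/2-\beta)}dA<\infty$ almost surely. The sub-mean inequality on the disc $B(z,d(z)/4)$ gives $|f|\lesssim d^{-1/2+\beta-2/b}$. Take $b$ large. ∎

We also need to control the points where $P$ is nearly rank deficient. Define
$$\Delta=d^m\det PP^*,\qquad \kappa=\|(I-P^\dagger P)(P')^*(PP^*)^{-1/2}\|_F,\qquad\Gamma=\frac{\kappa+1/d}{\Delta}.$$
Direct differentiation gives
$$\bar\partial P^\dagger=(I-P^\dagger P)(P')^*(PP^*)^{-1},\qquad\partial\bar\partial\log\det PP^*=\kappa^2. \tag{6}$$
For $|\zeta|=1-2/T$, set $\rho_\zeta(z)=|z-\zeta|+1/T$ and $\mathcal I(\zeta)=\int_{\mathbb D_T}\Gamma/\rho_\zeta\,dA$.

**Lemma 6 (Near-degenerate points).** *Almost surely, $P$ has rank $m$ throughout $\mathbb D$. The mean of $\mathcal I(\zeta)^2$ over $|\zeta|=1-2/T$ is $\prec1$. In particular, $\int_{\mathbb D_T}\Gamma\,dA\prec1$.*

*Proof.* **Negative moments.** An entry of $\sqrt d\,P(z)$, viewed in $\mathbb R^2$, has covariance of trace one and determinant $y^2$, where
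$$y=\frac{|\operatorname{Im}z|}{|1-z^2|},\qquad |1-z^2|^2=d^2+4(\operatorname{Im}z)^2.$$
By Fact 2 in dimensions one and two, it lies in any given disc of radius $s$ with probability $\lesssim\min(s,s^2/y)$.

The distance of a row $x\in\mathbb C^M$ from a subspace of codimension $l$ is $|xQ|$, for an $M\times l$ isometry $Q$. By Cauchy–Binet, $Q$ has an $l\times l$ submatrix whose inverse has norm at most $\binom Ml^{1/2}$. Condition on the other $M-l$ coordinates of $x$. For a row of $\sqrt d\,P(z)$, this gives
$$\mathbb P(\text{distance}\le s)\lesssim\min(s,s^2/y)^l.$$

Now $\Delta^{1/2}$ is the product of the distances of successive independent rows from the span of their predecessors. The codimensions are $M,M-1,\dots,r+1$. All are at least two, and at most one equals two. Integrating the tail bounds gives, for small $\varepsilon>0$,
$$\mathbb E\Delta^{-5/4}\lesssim y^{-1/2},\qquad\text{and}\qquad\mathbb E\Delta^{-2+\varepsilon}\lesssim1\ \text{ if }y\ge1/\sqrt5.$$

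Let $\Lambda_c=\{|\operatorname{Im}z|\le c\,d\}$. We have $y\ge|\operatorname{Im}z|/2$ everywhere, and $y\ge1/\sqrt5$ off $\Lambda_1$. On $\Lambda_2$, we have $y\gtrsim|\operatorname{Im}z|/d$ and $d\asymp1-|\operatorname{Re}z|$. By Fubini, the following are almost surely finite:
$$\int_{\mathbb D}\Delta^{-5/4}dA,\qquad\int_{\Lambda_2}\Delta^{-5/4}d^{-2+\varepsilon}dA,\qquad\int_{\mathbb D\setminus\Lambda_1}\Delta^{-2+\varepsilon}d^{-1+\varepsilon}dA. \tag{7}$$

**Pointwise bounds.** Apply Lemma 5 and Cauchy's estimate to the vector of maximal minors of $P$. On $B(z_0,d(z_0)/8)$, this gives
$$\Delta(z)^{1/2}\lesssim\Delta(z_0)^{1/2}+d(z_0)^{-1-\varepsilon}|z-z_0|.$$
If $\Delta(z_0)=0$, the first integral in (7) would diverge. So $P$ has full rank.

Since $\Delta^{1/2}\lesssim d^{-\varepsilon}$, the disc about $z_0$ of radius $c\,d(z_0)^{1+\varepsilon}\Delta(z_0)^{1/2}$ lies in $B(z_0,d(z_0)/8)$ for small $c$. The integral of $\Delta^{-5/4}$ over it is $\gtrsim d(z_0)^{2+2\varepsilon}\Delta(z_0)^{-1/4}$. If $z_0\in\Lambda_1$, this disc lies in $\Lambda_2$. The first two integrals in (7) thus give $\Delta\gtrsim d^9$ on $\mathbb D$ and $\Delta\gtrsim d^{12\varepsilon}$ on $\Lambda_1$. Combining these with the third integral,
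$$\int_{\mathbb D_T}\Delta^{-2}d^{-1}dA\prec1. \tag{8}$$
By (6), Jensen's formula and the two-sided polynomial bounds on $\det PP^*$, we also have
$$\int_{B(z,d(z)/8)}\kappa^2dA\lesssim\log(2/d(z)). \tag{9}$$

**The integral.** By Cauchy–Schwarz,
$$\mathcal I(\zeta)^2\le\int_{\mathbb D_T}\frac{(\kappa+1/d)^2d}{\rho_\zeta}dA\cdot\int_{\mathbb D_T}\frac{dA}{\Delta^2d\,\rho_\zeta}.$$
Since $d\le4\rho_\zeta$, both $d$ and $\rho_\zeta$ vary by bounded factors on the discs in (9). Cover $\mathbb D_T$ by such discs with bounded overlap. The first factor is then
$$\lesssim\log T\int_{\mathbb D_{2T}}(d\rho_\zeta)^{-1}dA\lesssim\log^3T.$$
The mean of $1/\rho_\zeta(z)$ over $\zeta$ is $O(\log T)$, so (8) bounds the mean of the second factor. The last claim follows from $\rho_\zeta\le3$. ∎

## Appendix B: Proofs of Lemmas 1–4

### B.1 Proof of Lemma 1

**The recursion.** Start from $P^{(0)}=P$, and put $S_k=P^{(k)}(0)P^{(k)}(0)^*$. Choose an orthogonal or unitary matrix $\Theta_k$, as a measurable function of $P^{(k)}(0)$, with $P^{(k)}(0)\Theta_k=[S_k^{1/2},\,0]$. Define
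$$P^{(k)}(z)\Theta_k=[X_k(z),\ zY_k(z)],\qquad P^{(k+1)}=[X_k,\ Y_k],\qquad\xi_{k+1}=Y_k(0).$$
Then $P^{(k+1)}(0)=[S_k^{1/2},\xi_{k+1}]$, so $S_{k+1}=S_k+\xi_{k+1}\xi_{k+1}^*$.

Let $\mathcal F_k=\sigma(P_0,\xi_1,\dots,\xi_k)$. By induction, the nonconstant coefficients of $P^{(k)}$ are i.i.d. standard Gaussian and independent of $\mathcal F_k$. Indeed, the $\mathcal F_k$-measurable rotation $\Theta_k$ preserves this property. The shift then extracts $\xi_{k+1}$ and relabels the remaining entries. This gives the stated law of the $\xi_k$.

**The pivots.** For a row polynomial $g=\sum_{t<T}g_tz^t$, the quadratic form of $R$ is $\|gP\bmod z^T\|_2^2$. Write $[z^l]$ for coefficient extraction. Since $\Theta_k$ is unitary,
$$\|gP^{(k)}\bmod z^{T-k}\|_2^2=\big|[z^{T-1-k}]gX_k\big|^2+\|gP^{(k+1)}\bmod z^{T-1-k}\|_2^2.$$
So the form equals $\sum_{k<T}|[z^{T-1-k}]gX_k|^2$. The $k$-th vector here is $g_{T-1-k}S_k^{1/2}$ plus terms in earlier coefficients of $g$. This is a block triangular factorization of $R$, and it gives the determinant. Minimizing over $g_1,\dots,g_{T-1}$ leaves $g_0S_{T-1}g_0^*$. Hence $\Sigma_T=S_{T-1}^{-1}$.

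**The kernel.** Suppose $P^{(k)}q^{(k)}\equiv0\bmod z^{L-k}$, with $k<L$ and $q^{(0)}=q$. The constant coefficient forces $\Theta_k^*q^{(k)}=(za,b)$ for polynomials $a,b$. Then $q^{(k+1)}=(a,b)$ has the same norm and satisfies the next congruence.

Write $b_k=b(0)$, so that $|b_k|=|q^{(k)}(0)|$. If $k+1<L$, then $a(0)=-S_k^{-1/2}\xi_{k+1}b_k$. Thus $b_{k+1}=H_{k+1}b_k$, for an $\mathcal F_{k+1}$-measurable $r\times r$ matrix satisfying
$$H_{k+1}^*H_{k+1}=I+\xi_{k+1}^*S_k^{-1}\xi_{k+1}.$$
With $\Pi_k=H_k\cdots H_1$, we get $\|q\|_2\ge\sigma_{\min}(\Pi_{L-1})|q(0)|$.

By the strong law, $S_k/(rk)\to I$. The determinants telescope:
$$\det\Pi_k^*\Pi_k=\det S_k/\det S_0=k^{m+o(1)}.$$
For a fixed unit vector $b$, the vectors $g_l=\xi_{l+1}\Pi_lb/|\Pi_lb|$ are i.i.d. standard Gaussian in dimension $m$. Therefore, almost surely,
$$\log|\Pi_kb|^2\le\sum_{l<k}g_l^*S_l^{-1}g_l=(\gamma+o(1))\log k.$$
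Applying this to a basis gives $\|\Pi_k\|^2\le k^{\gamma+o(1)}$. Hence
$$\sigma_{\min}(\Pi_k)^2\ge k^{m-(r-1)\gamma-o(1)}=k^{\gamma-o(1)}.\qquad∎$$

### B.2 Proof of Lemma 2

We turn Lemma 1 into a local test, show that most points of every large hyperbolic circle pass it, and apply a maximum principle.

Let $\varphi_w(\zeta)=(\zeta+w)/(1+\bar w\zeta)$. The map $V_wf=(\varphi_w')^{1/2}f\circ\varphi_w$ is unitary for $\|\cdot\|_2$. Let $\mathcal A_s\psi(w)$ be the mean of $\psi\circ\varphi_w$ over $|\zeta|=s$. These averaging operators commute, because $|\varphi_s(\tau e^{i\theta})|$ is symmetric in $s$ and $\tau$. From $d(\varphi_w(\zeta))=d(w)d(\zeta)/|1+\bar w\zeta|^2$ we obtain
$$d(\varphi_w(\zeta))\ge\tfrac14d(w)d(\zeta),\qquad\mathcal A_s\log d=\log d+\log(1-s^2). \tag{10}$$

Fix $0<\varepsilon<\min(\gamma,1/8)$. We may assume $q\not\equiv0$. Put $\psi=\log|q|^2$, which is subharmonic and nonpositive.

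**Step 1: A local test.** The function $\vartheta_L$ is upper semicontinuous in the first $L$ coefficients. By Lemma 1, we can fix $L\ge2$ so that the open set $\{3\vartheta_L<L^{-(\gamma-\varepsilon)}\}$ has complex Gaussian measure greater than $1-\varepsilon$. Choose a smooth function $\chi$ with values in $[0,1]$, compactly supported in this set, whose Gaussian mean exceeds $1-\varepsilon$.

Let $J_wf$ denote the first $L$ coefficients of $V_wf$, and put $s^2=1-1/L$. Whenever $\varphi_w(\{|\zeta|\le s\})\subset\mathbb D_T$, we claim that
$$\mathcal A_s\psi(w)\ge\psi(w)+(\gamma-\varepsilon)\,\chi(J_wP)\log L. \tag{11}$$

To see this, divide $q\circ\varphi_w$ by the scalar outer function on $|\zeta|<s$ with boundary modulus $|q\circ\varphi_w|$. The quotient $\tilde q$ satisfies
$$|\tilde q|\le1,\qquad (V_wP)\tilde q=0,\qquad \log|\tilde q(0)|^2=\psi(w)-\mathcal A_s\psi(w).$$
Its first $L$ coefficients have squared norm at most $s^{-2(L-1)}<3$. Hence $|\tilde q(0)|^2\le\min\{1,3\vartheta_L(V_wP)\}$, which proves (11).

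**Step 2: Most points pass the test.** Put
$$\tau^2=1-T^{-\varepsilon},\qquad\Omega=\{d\ge T^{-1+2\varepsilon}\},\qquad\bar\chi(z;Q)=\mathcal A_\tau[w\mapsto\chi(J_wQ)](z).$$
We show that, almost surely, for all large $T$,
$$\bar\chi(z;P)\ge1-4\varepsilon\qquad\text{for every }z\in\Omega. \tag{12}$$

*The mean.* Let $h(w)=d(w)/|1-w^2|$, and note that $d\le2h$. For an entry $f$ of $P$, unitarity gives $\mathbb E[J_wf(J_wf)^*]=I_L$. For $|\zeta|,|\zeta'|\le1/2$,
$$\mathbb E[V_wf(\zeta)V_wf(\zeta')]=\frac{d(w)}{(1+\bar w\zeta)(1+\bar w\zeta')(1-\varphi_w(\zeta)\varphi_w(\zeta'))}.$$
This tends to zero uniformly as $h(w)\to0$, since $|\varphi_w(\zeta)-w|\le d(w)$. Also, $|J_wz^t|\lesssim d(w)^{1/2}$ for all $t$. By the Lindeberg theorem, $J_wP$ converges in law to a standard complex Gaussian as $h(w)\to0$.

Let $e_\pm=\varphi_z^{-1}(\pm1)$. Möbius invariance gives
$$h(\varphi_z(\zeta))=\frac{d(\zeta)\,|e_+-e_-|}{2|\zeta-e_+||\zeta-e_-|}\le\frac{d(\zeta)}2\Big(\frac1{|\zeta-e_+|}+\frac1{|\zeta-e_-|}\Big).$$
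Thus $\mathcal A_\tau h\lesssim T^{-\varepsilon}\log T$ uniformly in $z$. It follows that $\mathbb E\bar\chi(z;P)\ge1-\varepsilon$ for all $z$ once $T$ is large.

*Truncation.* Take $\beta=\varepsilon/16$ in Lemma 5. Let $P^\flat$ be the part of $P-P^\sharp$ of degree at most $T^2$. Its coefficients have independent entries of size $O(T^{2\beta})$. For $w\in\mathbb D_T$, the discarded terms of higher degree contribute a uniform, deterministic $o(1)$ to $J_w$.

By Cauchy's estimate and Lemma 5, $|J_wP^\sharp|\lesssim d(w)^{\beta/2}$, both almost surely and in mean. Since $\mathcal A_\tau d^{\beta/2}\to0$ uniformly, the difference $\bar\chi(z;P)-\bar\chi(z;P^\flat)$ tends to zero uniformly on $\Omega$, in both senses. In particular, $\mathbb E\bar\chi(z;P^\flat)\ge1-2\varepsilon$ for large $T$.

*Concentration.* For every $f$ and $z$,
$$\mathcal A_\tau\big[w\mapsto|J_wf|^2\big](z)\lesssim T^{-\varepsilon}\|f\|_2^2. \tag{13}$$
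Indeed, $|J_{\varphi_z(w)}f|=|J_wV_zf|$, so it suffices to take $z=0$. Then $|J_wf|^2\lesssim d(w)\,\mathcal A_{1/2}|f|^2(w)$. Averaging the last factor over $|w|=\tau$ integrates $|f|^2$ against a rotation-invariant probability measure, which gives at most $\|f\|_2^2$.

Regard $\bar\chi(z;\cdot)$ as a function of the entries of the coefficients of $P^\flat$. By (13), its gradient has squared norm $O(T^{-\varepsilon})$. Its second derivative in one entry of degree $t$ is everywhere $O(\mu_t)$, where $\mu_t$ is the left side of (13) for the monomial of degree $t$. We have $\mu_t\lesssim T^{-\varepsilon}$, and $\sum_t\mu_t=L$ by unitarity. So $\sum_t\mu_t^2\lesssim T^{-\varepsilon}$.

By Taylor's formula, Fact 3 applies to $-\bar\chi$ with the deterministic bound
$$\nu\lesssim T^{4\beta-\varepsilon}+T^{8\beta-\varepsilon}\lesssim T^{-\varepsilon/2}.$$
Therefore $\mathbb P(\bar\chi(z;P^\flat)<1-3\varepsilon)\le\exp(-cT^{\varepsilon/2})$.

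On $\Omega$, the function $z\mapsto\bar\chi(z;P^\flat)$ has a deterministic Lipschitz constant $T^{O(1)}$. A union bound over a net of polynomial size, followed by Borel–Cantelli, proves (12). This event does not depend on $q$.

**Step 3: The maximum principle.** Let $\bar\psi=\mathcal A_\tau\psi$ and $\Omega'=\{d\ge T^{-1+2\varepsilon}/(4L)\}$. By (10), $\Omega'$ contains every $s$-circle centered in $\Omega$. For large $T$, all circles used below lie in $\mathbb D_T$. On $\Omega'$, the function $\bar\psi$ is finite and upper semicontinuous, and $\psi\le\bar\psi\le0$.

Set $\gamma'=(\gamma-\varepsilon)(1-5\varepsilon)$. Apply $\mathcal A_\tau$ to (11), commute the averages, and use (10) and (12). This gives
$$\mathcal A_s(\bar\psi+\gamma'\log d)>\bar\psi+\gamma'\log d\qquad\text{on }\Omega.$$
So the maximum of $\bar\psi+\gamma'\log d$ over $\Omega'$ is attained outside $\Omega$. There it is at most $\gamma'\log T^{-1+2\varepsilon}$. Hence $|q|^2\le(T^{1-2\varepsilon}d)^{-\gamma'}$ on $\Omega$. The same bound holds on $\mathbb D_T\setminus\Omega$, because $|q|\le1$. Let $\varepsilon\to0$ along a sequence. ∎

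### B.3 A frame for the kernel

Both remaining proofs use the following consequence of Lemma 2.

**Lemma 7.** *There is an $M\times r$ matrix function $\Psi$, holomorphic near $\mathbb D_T$, whose columns form a basis of $\ker P(z)$ and are orthonormal on $\partial\mathbb D_T$. With $\omega=\Psi^\dagger\bar\partial P^\dagger$, we have $\bar\partial P^\dagger=\Psi\omega$. On $\mathbb D_T$, we have $\|\Psi\|\le1$ and*
$$\|\Psi\|\prec(Td)^{-\gamma/2},\qquad\|\omega\|\prec T^{\gamma/2}d^{(\gamma+1)/2}\Gamma,\qquad\|P^\dagger\|\prec d^{3/2}\Gamma.$$

*Proof.* By Lemma 6, $\ker P$ is a holomorphic bundle of rank $r$. Using Fact 4, take a frame $\Phi$, factor $\Phi^*\Phi=Q^*Q$ on $\partial\mathbb D_T$, and set $\Psi=\Phi Q^{-1}$. The bounds on $\|\Psi\|$ follow from the maximum principle and Lemma 2. By (6), $\bar\partial P^\dagger$ takes values in $\ker P$, so it equals $\Psi\omega$.

Up to signs, the maximal minors of $\Psi$ are the complementary minors of $P$ times one nonvanishing holomorphic function. By Cauchy–Binet, $\log\det\Psi^*\Psi-\log\det PP^*$ is therefore harmonic. On the boundary, $\det\Psi^*\Psi=1$ and $\det PP^*\prec T^m$. Thus $\Delta\,(Td)^{-m}\prec\det\Psi^*\Psi$ on $\mathbb D_T$. Using $m=r\gamma$, we get
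$$\|\Psi^\dagger\|^2\le\frac{\|\Psi\|^{2(r-1)}}{\det\Psi^*\Psi}\prec\frac{(Td)^\gamma}\Delta,\qquad\|P^\dagger\|^2\le\frac{\|P\|^{2(m-1)}}{\det PP^*}\prec\frac d\Delta.$$
By (6), $\|\omega\|\le\|\Psi^\dagger\|\,\kappa\,\|P^\dagger\|$. Since $\Delta\prec1$, the remaining bounds follow. ∎

### B.4 Proof of Lemma 3

Let $f=z^{k-1}\eta$, and define
$$a(z)=\frac1\pi\int_{\mathbb D_T}\frac{\omega(w)f(w)}{z-w}\,dA(w),\qquad q=P^\dagger f-\Psi a.$$
In the interior of $\mathbb D_T$ we have $\bar\partial a=\omega f$. So $q$ is holomorphic there, and $Pq=f$.

For $|\zeta|=1-2/T$, bound $|q(\zeta)|$ by the mean of $|P^\dagger f|+|a|$ over $B(\zeta,1/T)$. On this disc, $d\asymp\rho_\zeta\asymp1/T$. The mean of $1/|z-w|$ over $z$ in it is $O(1/\rho_\zeta(w))$. Lemma 7 bounds both terms by the same integral:
$$|q(\zeta)|\prec T^{\gamma/2}\int_{\mathbb D_T}|w|^{k-1}d(w)^{(\gamma+1)/2}\frac{\Gamma(w)}{\rho_\zeta(w)}\,dA(w)\lesssim T^{\gamma/2}k^{-(\gamma+1)/2}\,\mathcal I(\zeta).$$

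Since $(1-2/T)^{-2T}\lesssim1$, Parseval's identity and Lemma 6 give $\|q\bmod z^T\|_2^2\prec T^\gamma k^{-\gamma-1}$. This truncation is feasible in (3). ∎

### B.5 Proof of Lemma 4

Put $f=Pq$ and $a=\Psi^\dagger q$, so that $q=P^\dagger f+\Psi a$. Differentiating gives $\bar\partial a=-\omega f$. On $\partial\mathbb D_T$ we have $|a|\le|q|$.

Fix an integer $l\ge(\gamma+1)/2$, and let $k_z(w)=\big(d(z)/(1-\bar zw)\big)^l$. This is holomorphic in $w$, with $k_z(z)=1$. The Cauchy–Pompeiu formula for $ak_z$ reads
$$a(z)=\frac1{2\pi i}\oint_{\partial\mathbb D_T}\frac{a(w)k_z(w)}{w-z}\,dw+\frac1\pi\int_{\mathbb D_T}\frac{\omega(w)f(w)k_z(w)}{w-z}\,dA(w). \tag{14}$$

Write $\langle\cdot\rangle$ for the mean over $z$ in the annulus $\{d_0\le d\le2d_0\}$, which has area $\pi d_0$. The annulus meets a disc of radius $s$ in area $O(s\min(s,d_0))$. Also, $|1-\bar zw|\ge\max\{|z-w|,d(z)/2\}$. If $d(w)\ge4d_0$, then $|z-w|\ge d(w)/4$ throughout the annulus. Summing over dyadic ranges of $|z-w|$ gives
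$$\Big\langle\frac{|k_z(w)|}{|w-z|}\Big\rangle\lesssim\Big(\frac{d_0}{d_0+d(w)}\Big)^l.$$

Average the absolute value of (14), and use $d^{(\gamma+1)/2}\big(d_0/(d_0+d)\big)^l\le d_0^{(\gamma+1)/2}$. Lemmas 6 and 7 yield
$$\langle|a|\rangle\prec\mathcal M_q(1/T)+T^{\gamma/2}d_0^{(\gamma+1)/2}\sup_{\mathbb D_T}|f|,\qquad\langle\|P^\dagger\|\rangle\prec d_0^{1/2}.$$
On the annulus, $\|\Psi\|\prec(Td_0)^{-\gamma/2}$. Therefore
$$\langle|q|\rangle\prec d_0^{1/2}\sup_{\mathbb D_T}|f|+(Td_0)^{-\gamma/2}\mathcal M_q(1/T).$$
Finally, $\mathcal M_q(2d_0)\le\langle|q|\rangle$ because $|q|$ is subharmonic. ∎
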